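# Learning to Price and Stock with Logarithmic Regret: Lost Sales Supply the Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who sets prices and stock levels from market features must learn demand from sales that are cut off by stockouts. With $K$ basis functions and a strongly concave profit, the best known regret is $\mathcal O(K\sqrt T\log T)$, and order $\sqrt T$ is unavoidable even in pure pricing with linear, fully observed demand. We show that lost sales make the rate logarithmic. For linear demand with a continuous feature and unknown noise of increasing failure rate, the minimax regret is $\Theta(K\log T)$ for $T\ge K^3$. This holds against the optimal dynamic policy, for every perishability rate, and without assuming concavity. The reason is that stockout risk bends the optimal price as a function of the context, so that optimal prices identify demand. For general bases we give one policy that adapts to the strength of this effect, with a matching local lower bound when the basis is affine in price. In the linear model, $\sqrt T$ regret is necessary only if the noise is Pareto with index $1/2$ over the range of optimal safety stocks.

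## 1 Introduction

Joint pricing and inventory control combines two learning problems. Stocking at a fixed price can be learned with logarithmic regret. Pricing costs order $\sqrt T$, because a seller who charges optimal prices cannot measure price sensitivity. It is therefore natural to regard $\sqrt T$ as the best possible rate for the joint problem. Chen et al. [2024] reach it without contexts, and Han et al. [2026a] reach it with contexts, both under concavity and up to logarithms.

We study the model of Han et al. [2026a]. A seller sees a context, chooses a price and a stock level, and observes only sales. Mean demand is an unknown combination of $K$ basis functions, the noise distribution is unknown, and leftover stock carries over. We find that this problem is typically exponentially easier than pricing alone.

To see why, let mean demand be $\alpha(x)-\beta p$ with $\alpha$ affine. Without inventory the optimal price is $\alpha(x)/(2\beta)$. It is collinear with the features, so sales at optimal prices cannot identify $\beta$. With lost sales the optimal price solves
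$$\alpha(x)=2\beta p+\Lambda(p),$$
where $\Lambda(p)$ is the expected lost demand at the best stock level for price $p$. A higher price justifies a higher service level, and this makes $\Lambda$ nonlinear. The collinearity disappears.

Three obstacles stand between this observation and a logarithmic bound. First, $\Lambda$ is an unknown function. It must be learned at the parametric rate from censored data, including at stock levels that are rarely used. Second, errors in the seller's prices may cancel the curvature on which learning depends. Third, leftover stock may block the next target.

| Paper | Context | Censored demand | Upper bound | Lower bound | Assumptions |
|---|---|---|---|---|---|
| Keskin and Zeevi [2014] | No | No | $\tilde{\mathcal O}(\sqrt T)$ | $\sqrt T$ | Linear, pricing only |
| Ban and Keskin [2021] | Yes | No | $\tilde{\mathcal O}(\sqrt T)$ | $\sqrt T$ | Linear, pricing only, fixed $K$ |
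| Chen et al. [2024] | No | Yes | $\tilde{\mathcal O}(\sqrt T)$ | | Nonparametric, concave |
| Han et al. [2026a] | Yes | Yes | $K\sqrt T\log T$ | | Basis, strongly concave |
| Han et al. [2026a] | Yes | Yes | $\tilde{\mathcal O}((KT)^{2/3})$ | | Basis |
| **Theorem 4.1** | Yes | Yes | $K\log T$ | $K\log T$ | Linear, increasing failure rate, a continuous feature |
| **Theorems 4.2, 4.4** | Yes | Yes | $\mu^{-1}\log(1+\mu\sqrt T)$ | Same, for bases affine in price | Regular instance, fixed $K$ |

*Table 1: Regret bounds. Here $\mu$ is the smallest eigenvalue of the design matrix under optimal prices.*

Our contributions are the following.

1. **Logarithmic minimax regret.** We determine the minimax regret of a standard linear class up to constants, in both $K$ and $T$ (Theorem 4.1).
2. **An adaptive algorithm.** For a general basis, one policy has regret $\mathcal O(K\mu^{-1}\log T)$ without knowing $\mu$ (Theorem 4.2). For bases affine in price it is locally minimax optimal in order, at every horizon (Theorem 4.4).
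3. **The exceptional instances.** For linear demand we characterize when $\mu=0$. Whenever the optimal price varies over a convex body of contexts, $\mu>0$ for every polynomial basis with truncated Gaussian noise, and for every analytic basis with generic noise (Theorem 4.3).

### 1.1 Related Work

**Dynamic pricing.** The $\sqrt T$ barrier appears in Broder and Rusmevichientong [2012], Keskin and Zeevi [2014], and Ban and Keskin [2021]. Our use of the van Trees inequality follows Keskin and Zeevi. Logarithmic regret is known given an incumbent price or a known price sensitivity [Qiang and Bayati, 2016; Javanmard and Nazerzadeh, 2019; Wang et al., 2021]. We assume neither. Closest in spirit are den Boer and Zwart [2015], where a finite seasonal inventory makes optimal prices vary enough to learn a parametric model.

**Inventory control.** Logarithmic regret at a fixed price is treated by Huh and Rusmevichientong [2009] and Besbes and Muharremoglu [2013]. We borrow growing minibatches from Lyu et al. [2024]. Our weighted residual estimator is related to the Kaplan–Meier estimator used by Huh et al. [2011].

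**Joint pricing and inventory control.** Chen et al. [2021, 2024] study censored demand without contexts. Han et al. [2026a] introduce our model. Their lower bound uses a noncontextual nonparametric family, so it does not conflict with our results. Han et al. [2026b] obtain polynomial minimax rates for nonparametric contextual demand. Like them, we use a low quantile that censoring leaves visible, an idea going back to Powell [1986]. Proposition 1 adapts the failure-rate arguments of Petruzzi and Dada [1999] and Kocabıyıkoğlu and Popescu [2011], together with the myopic optimality principle of Veinott [1965].

**Contextual bandit.** Exploration is known to be cheap when optimal actions span the feature space [Hao et al., 2020] or contexts are diverse [Bastani et al., 2021]. Chai et al. [2024] use the spectrum of the optimal design matrix to tune exploration in pure linear pricing, where that matrix is singular. We derive nonsingularity from the lost-sales model itself.

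**Notations.** We write $\|v\|_A^2=v^\top Av$, $\mathrm{eig}_{\min}$ for the smallest eigenvalue, and $\wedge,\vee$ for minimum and maximum. Unless stated otherwise, $c,C>0$ depend only on the parameters $B,h,b,p_{\min},p_{\max}$ below and may change between lines. Throughout, $T\ge2$.

## 2 Basic Setting

Contexts $x_t$ are i.i.d. from an unknown law on a known compact set $\mathcal X\subset\mathbb R^d$. Prices lie in $\mathcal P=[p_{\min},p_{\max}]$, with $0<p_{\min}<p_{\max}$. Demand is $D_t=\lambda(x_t,p_t)+\epsilon_t$. The noises are i.i.d., independent of the contexts, and have mean zero. Their unknown distribution $F$ has density $f$ and lower endpoint $\underline\epsilon$. Put $\bar F=1-F$ and $\tau=f/\bar F$. The noise has *increasing failure rate* (IFR) if $\tau$ is nondecreasing on its support. Every log-concave density is IFR.

**Decision dynamics.** Start with inventory $I_1=0$. In round $t$:

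1. The seller sees $x_t$ and $I_t$, and chooses $p_t\in\mathcal P$ and $y_t\ge I_t$.
2. The seller observes the sales $o_t=D_t\wedge y_t$.
3. The profit is $p_to_t-b(D_t-y_t)^+-h(y_t-D_t)^+$, where $h>0$ and $b\ge0$.
4. Inventory becomes $I_{t+1}=\rho(y_t-D_t)^+$, where $\rho\in[0,1]$ is unknown.

**Full information benchmark.** Let
$$H_p=p+b+h,\quad q(p)=\frac{p+b}{H_p},\quad L(z)=\mathbb E(\epsilon-z)^+,\quad M(z)=\mathbb E(z-\epsilon)^+.$$
With safety stock $z=y-\lambda(x,p)$, the expected profit is $Q(x,p,y)=p\lambda-H_pL(z)-hz$. Its gradient in the action $a=(p,y)$ is
$$\nabla Q=\Big(y-M(z)+(H_pF(z)-b)\,\partial_p\lambda,\;\; p+b-H_pF(z)\Big).\tag{1}$$
The best safety stock at price $p$ is thus $z^*(p)=F^{-1}(q(p))$. Let $G(x,p)=\max_yQ(x,p,y)$ and $\Lambda(p)=L(z^*(p))$. Differentiating in $p$ gives
$$G'=\partial_p(p\lambda)-\Lambda,\qquad z^{*\prime}=\frac1{H_p\tau(z^*)},\qquad -\Lambda'=\bar F(z^*)z^{*\prime}=\frac{h}{H_p^2\tau(z^*)}=\frac{\bar F(z^*)^3}{hf(z^*)}.\tag{2}$$
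Let $a^*(x)=(p^*(x),y^*(x))$ maximize $Q(x,\cdot)$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big[Q(x_t,a^*(x_t))-Q(x_t,p_t,y_t)\big].$$

**Assumptions.** Fix a known constant $B\ge2$.

**Assumption 1.** We have $\lambda=\theta^{*\top}\phi$, where $\phi=(\lambda_1,\dots,\lambda_K)$ is known and $\lambda_1\equiv1$. The map $\phi$ and its first three price derivatives are continuous in $(x,p)$. Also $\|\phi\|^2\le BK$, $\|\partial_p\phi\|\le B$, and $|\partial_p^j\lambda|\le B$ for $j=1,2,3$. Under an independent uniform price, $\Sigma_0=\mathbb E\phi\phi^\top\succeq I/B$.

**Assumption 2.** Demand lies in $[0,B]$ at every $(x,p)$, and $f\le B$. On $\mathcal Z=[z^*(p_{\min})-1/B,\;z^*(p_{\max})+1/B]$, the density is at least $1/B$ and is $B$-Lipschitz.

In particular, $c\le z^{*\prime}\le C$.

**Assumption 3.** For every $x$, $p^*(x)\in[p_{\min}+1/B,\;p_{\max}-1/B]$.

**Assumption 4.** For all $x,x'\in\mathcal X$ and $p\in\mathcal P$,
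$$G(x,p^*(x))-G(x,p)\ge(p-p^*(x))^2/B,\tag{3}$$
$$y^*(x)\ge\rho\big(z^*(p^*(x'))-\underline\epsilon\big)+1/B.\tag{4}$$

An instance satisfying Assumptions 1–4 is *regular*. By (4), stock left over from $a^*(x')$ never exceeds the next target. Hence $a^*$ is feasible, and $\mathcal R(T)$ is exactly the regret against the optimal dynamic policy.

Condition (3) follows from strong concavity of $G$. Condition (4) holds if the smallest possible demand exceeds the range of the noise by $1/B$. Under IFR both are automatic.

**Proposition 1.** *Suppose Assumptions 1–3 hold, the noise is IFR, and $\lambda$ is concave in $p$ with $\partial_p\lambda\le-1/B$. Then the instance is regular with $B$ replaced by a constant $C$.*

*Proof.* Fix $x$ and let $\beta(p)=-\partial_p\lambda$, which is nondecreasing. Since $\lambda+\underline\epsilon\ge0$ and $\bar F=f/\tau$,
$$\lambda-\Lambda=\lambda+\underline\epsilon+\int_{\underline\epsilon}^{z^*}\bar F\;\ge\;\frac{F(z^*)}{\tau(z^*)}=(p+b)z^{*\prime}.$$
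As $G'=\lambda-\Lambda-p\beta$, this gives $z^{*\prime}\le\beta+G'/p$. Therefore
$$G''=-2\beta+p\,\partial_p^2\lambda+\bar F(z^*)z^{*\prime}\le-\beta+G'/p .$$
So $(G'/p)'\le-1/(Bp_{\max})$. Integrating from $p^*$, where $G'=0$, gives (3).

We also have $z^{*\prime}(p^*)\le\beta(p^*)$. By (2) and IFR, $z^{*\prime}$ is nonincreasing. Hence $\lambda+z^*$ is nonincreasing on $[p^*,p_{\max}]$, and
$$y^*(x)\ge\lambda(x,p_{\max})+z^*(p_{\max})\ge z^*(p_{\max})-\underline\epsilon\ge z^*(p^*(x'))-\underline\epsilon+c.$$
The last step uses Assumption 3. This gives (4) for every $\rho\le1$. ∎

## 3 Algorithm Design

After a short pilot, the algorithm runs gradient ascent on $Q(x,\cdot)$ for all contexts at once. By (1), it needs the slope $\partial_p\lambda$ and the values $F(z)$ and $M(z)$ at the current action.

The first challenge is *censoring*. We obtain the slope by regression at the quantile level
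$$q_0=q(p_{\min})-1/(2B^2),$$
over the compact convex set $\mathcal C=\{\theta:0\le\theta^\top\phi\le B\text{ on }\mathcal X\times\mathcal P\}$. We estimate $F$ and $M$ by dividing each observed residual's contribution by the number of rounds in which it would have been visible. These estimates are poor at rarely used stock levels, but they are needed there equally rarely.

The second challenge is *carryover*. Given a target $(p_t,\hat y_t)$ in $\mathcal A=\mathcal P\times[0,B]$, the seller sets $y_t=\hat y_t\vee I_t$ and records only
$$\hat o_t=o_t\wedge\hat y_t=D_t\wedge\hat y_t.$$
The recorded data therefore do not depend on the inventory process.

An *experiment* is a round with a uniform price and target stock $B$. Write $\phi_t=\phi(x_t,p_t)$. The constants $C_0,r,\gamma,\kappa$ are fixed in Section 4.1.

**Algorithm 1: Gradient ascent on the pricing and stocking rule**

*Pilot.* Run $T_0=\lceil C_0K\log T\rceil$ experiments and compute the least-squares estimate $\tilde\theta$. Let $\tilde Q$ be the expected profit when demand is $\tilde\theta^\top\phi$ plus a uniformly chosen pilot residual. Set $a_1(x)\in\arg\max_{\mathcal A}\tilde Q(x,\cdot)$ and $n_1=T_0$.

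*Epochs $k=1,2,\dots$, until round $T$.* Let $\omega_k=\sqrt{K/n_k}$.

1. **Measure.** Use $a_k$ for $n_k$ rounds. Set
$$\hat m_k=\mathrm{eig}_{\min}\Big(\frac1{n_k}\sum_t\phi_t\phi_t^\top\Big),\qquad \xi_k=\frac{\omega_k^2}{\hat m_k+\omega_k}.$$
2. **Regress.** In each of $n_k$ further rounds, experiment with probability $\xi_k$ and otherwise use $a_k$. From these rounds compute
$$\hat\theta\in\arg\min_{\theta\in\mathcal C}\sum_t\ell_t(\theta^\top\phi_t),\qquad \ell_t(u)=\mathbf 1\{\hat o_t<\hat y_t\}(u-\hat o_t)^+-q_0u.$$
3. **Collect residuals.** Use $a_k$ for $n_k$ further rounds. For these rounds set
$$e_t=\hat o_t-\hat\theta^\top\phi_t,\qquad\zeta_t=\hat y_t-\hat\theta^\top\phi_t,\qquad N(u)=1+\#\{t:\zeta_t>u\}.$$
4. **Update.** For a context $x$, let $(p,y)=a_k(x)$ and $\zeta=y-\hat\theta^\top\phi(x,p)$. Set
$$(\hat F,\hat M)=\sum_t\frac{\mathbf 1\{e_t<\zeta\wedge\zeta_t\}}{N(e_t)}\,(1,\;\zeta-e_t).$$
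Obtain $\hat g_k(x)$ by substituting $\hat F\wedge1$, $\hat M$ and $\hat\theta^\top\partial_p\phi$ into (1). Let $a_{k+1}(x)$ be the projection of $a_k(x)+\gamma\hat g_k(x)$ onto $\{a\in\mathcal A:\|a-a_1(x)\|\le r\}$. Set $n_{k+1}=\lceil(1+\kappa/8)n_k\rceil$.

The rule $a_k$ is evaluated at a new context by replaying the $\mathcal O(\log T)$ stored updates.

## 4 Regret Analysis

For $K=d+2\ge3$, let $\mathcal L_K$ be the class of instances with $\phi=(1,x,p)$ and
$$\lambda(x,p)=\alpha(x)-\beta p,\qquad\alpha(x)=\alpha_0+\textstyle\sum_j\alpha_jx^{(j)},$$
that satisfy Assumptions 1–3 and the following conditions:

- $\beta\ge1/B$ and the noise is IFR;
- for some $j$, the conditional density of $\alpha_jx^{(j)}$ given the other features is at most $B$.

The other features may be discrete.

**Theorem 4.1.** *For every $\rho\in[0,1]$, Algorithm 1, run with the constant from Proposition 1, satisfies*
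$$\mathcal R(T)\le CK\log T$$
*on all of $\mathcal L_K$. Conversely, let $B$ exceed a constant depending on $h,b,\mathcal P$, and let $T\ge K^3$. Then every policy has $\mathcal R(T)\ge cK\log T$ on some instance of $\mathcal L_K$.*

The analysis is governed by
$$\mu=\mathrm{eig}_{\min}\,\mathbb E\big[\phi(x,p^*(x))\phi(x,p^*(x))^\top\big]\in[0,1].$$
The upper bound follows from Proposition 1, Theorem 4.2 and Theorem 4.3(a). The lower bound is proved in Section 4.3.

We use the Hoeffding, Dvoretzky–Kiefer–Wolfowitz, symmetrization and contraction inequalities, and the following three results.

- **Matrix Chernoff** [Tropp, 2012]. Take $n$ i.i.d. vectors in $\mathbb R^K$ with squared norm at most $R$, whose second moment matrix has smallest eigenvalue $m$. Its empirical counterpart is below $m/2$ with probability at most $Ke^{-nm/(8R)}$.
- **Bousquet's inequality** [Boucheron et al., 2013]. Let $Z=\sup_g(P-P_n)g$, over functions with $|g|\le B$ and variance at most $s^2$, where $P_n$ is the empirical law of $n$ samples from $P$. With probability at least $1-e^{-u}$, $Z\le2\mathbb EZ+s\sqrt{2u/n}+3Bu/n$.
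- **Van Trees** [Gill and Levit, 1995]. Give $u$ the *cosine prior* $w^{-1}\cos^2(\pi u/2w)$ on $[-w,w]$. Let the likelihood be absolutely continuous in $u$, with mean-zero score and Fisher information $\mathcal I(u)$. Every estimator of a $C^1$ function $g(u)$ has mean squared error at least $(\mathbb Eg'(u))^2/(\mathbb E\mathcal I(u)+\pi^2/w^2)$.

### 4.1 Upper Bound for a General Basis

**Theorem 4.2.** *On every regular instance, Algorithm 1 satisfies*
$$\mathcal R(T)\le CK\log T+C\,\frac K\mu\log\Big(1+\mu\sqrt{T/K}\Big),$$
*where the last term is defined by continuity at $\mu=0$.*

We first describe the profit near its maximum. Put $\iota=1/(4B^3)$.

**Lemma 1.** *For every $x$ and $a\in\mathcal A$, $Q(x,a^*(x))-Q(x,a)\ge c\|a-a^*(x)\|^2$. Moreover, there are constants $r\le\iota/(2+2B)$ and $c_1<C_1$ such that the ball of radius $2r$ about $a^*(x)$ lies in $\mathcal A$, and on this ball*
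$$c_1I\preceq-\nabla^2Q\preceq C_1I,\qquad |y-\lambda(x,p)-z^*(p^*(x))|\le\iota.\tag{5}$$

*Proof.* For $y\in[0,B]$ we have $|z-z^*(p)|\le B$. Assumption 2 then gives
$$|\partial_yQ|=H_p|F(z)-F(z^*(p))|\ge c|z-z^*(p)|.$$
Hence $G(x,p)-Q(x,p,y)\ge c(z-z^*(p))^2$. Adding (3), and using that $\lambda+z^*$ is Lipschitz in $p$, proves the first claim.

Since $\mathcal Z$ lies in the support of the noise, $y^*(x)\in[1/B,B-1/B]$. So the ball lies in $\mathcal A$. The second part of (5) follows from $|\partial_p\lambda|\le B$. It keeps $z$ in $\mathcal Z$, so $\nabla^2Q$ is bounded and Lipschitz on the ball. By the first claim, $\nabla^2Q(x,a^*(x))\preceq-cI$. Now take $r$ small. ∎

Set $\gamma=1/C_1$ and $\kappa=c_1/C_1$. On this ball, $a\mapsto a+\gamma\nabla Q(x,a)$ fixes $a^*(x)$ and is $(1-\kappa)$-Lipschitz.

Each round costs at most $C$, so we may assume $T_0\le T$. Take $C_0$ large enough that $T_0\ge4K\vee8/\kappa$. Then every epoch that starts satisfies
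$$n_k\le T,\qquad\xi_k\le\omega_k\le\tfrac12,\qquad1+\kappa/8\le n_{k+1}/n_k\le1+\kappa/4.$$
For the analysis we let the last epoch finish. Call $x$ *good* if $\|a_1(x)-a^*(x)\|\le r$. For good $x$, the projection set contains $a^*(x)$ and lies in the ball of Lemma 1. Let $\nu$ be the probability, given the pilot, that a fresh context is not good.

**Lemma 2.** *If $C_0$ is large enough, then $\mathbb E\nu\le T^{-2}$.*

*Proof.* Fix $x$ and a small constant $\eta$. By matrix Chernoff, the pilot Gram matrix is at least $T_0I/(2B)$, except with probability $Ke^{-cT_0/K}$.

Condition on such a design. If $\|v\|^2\le BK$, Hoeffding's inequality gives $|v^\top(\tilde\theta-\theta^*)|\le\eta$, except with probability $2e^{-c\eta^2T_0/K}$. Apply this to the $T_0$ pilot features, to $\phi(x,p_{\min})$, and to $\sqrt K$ times each coordinate vector. Then every residual is within $\eta$ of its noise, and $\|\tilde\theta-\theta^*\|\le\eta$. Since $\|\partial_p\phi\|\le B$, also $\sup_p|(\tilde\theta-\theta^*)^\top\phi(x,p)|\le C\eta$.

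The empirical distribution of the pilot noises is uniformly within $\eta$ of $F$, except with probability $2e^{-2T_0\eta^2}$. Profit is Lipschitz in demand and the noise is bounded, so these events give $\sup_{\mathcal A}|\tilde Q(x,\cdot)-Q(x,\cdot)|\le C\eta$. By Lemma 1, $x$ is good if $\eta$ is small. For large $C_0$ the failure probabilities sum to at most $T^{-2}$. ∎

The event $\nu>1/T$ has probability at most $1/T$ and contributes at most $C$ to the regret. From now on we condition on a pilot with $\nu\le1/T$, so that $\nu\le\omega_k^2$.

Let $z_0=F^{-1}(q_0)$. By Assumption 2,
$$z^*(p_{\min})-1/(2B)\le z_0\le z^*(p_{\min})-2\iota.$$
Let $\theta^\circ$ be $\theta^*$ with $z_0$ added to its first coordinate. Then $\theta^{\circ\top}\phi$ is the $q_0$-quantile of demand. So $\theta^\circ\in\mathcal C$, and $\theta^{\circ\top}\partial_p\phi=\partial_p\lambda$.

Let $\Sigma_k$ be the second moment matrix of $\phi$ under the rule $a_k$. Put
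$$m_k=\mathrm{eig}_{\min}\Sigma_k,\qquad\Gamma=(1-\xi_k)\Sigma_k+\xi_k\Sigma_0.$$

**Lemma 3.** *Given the history before Step 2, $\mathbb E\|\hat\theta-\theta^\circ\|_\Gamma^2\le C\omega_k^2$.*

*Proof.* The records of Step 2 are i.i.d., with law $P$ and feature second moment $\Gamma$. Given the context and the target $(p,y)$, the derivative of $u\mapsto\mathbb E\ell(u)$ is $F((u\wedge y)-\lambda)-q_0$.

Let $u^\circ=\lambda+z_0$. In an experiment, or at a good context by (5), we have $y\ge u^\circ+\iota$. The derivative then has the sign of $u-u^\circ$. Its magnitude is at least $(|u-u^\circ|\wedge\iota)/B\ge c|u-u^\circ|$ for $u\in[0,B]$. So the excess loss $g_\theta=\ell(\theta^\top\phi)-\ell(\theta^{\circ\top}\phi)$ satisfies
$$Pg_\theta\ge c\|\theta-\theta^\circ\|_\Gamma^2-C\nu\qquad(\theta\in\mathcal C).$$

Let $Z(s)$ be the supremum of $(P-P_{n_k})g_\theta$ over $\theta\in\mathcal C$ with $\|\theta-\theta^\circ\|_\Gamma\le s$. The loss is 1-Lipschitz, so these functions are bounded by $B$ and have variance at most $s^2$. Symmetrization, contraction and $\mathbb E\|\phi\|^2_{\Gamma^{-1}}=K$ give $\mathbb EZ(s)\le4s\omega_k$.

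Suppose $\|\hat\theta-\theta^\circ\|_\Gamma\ge s$. By convexity, some $\theta\in\mathcal C$ at distance exactly $s$ has $P_{n_k}g_\theta\le0$. Hence $Z(s)\ge cs^2-C\nu$. For $s\ge C\omega_k$, Bousquet's inequality bounds the probability of this by $e^{-cn_ks^2}$. Integrating the tail finishes the proof. ∎

The next lemma shows that the unknown noise distribution costs only a parametric error. It holds for every distribution of censoring levels and has no logarithmic factor.

**Lemma 4.** *Let $(\zeta_t,\delta_t,\epsilon'_t)$, $0\le t\le n$, be i.i.d. Suppose $\epsilon_t'$ is independent of $(\zeta_t,\delta_t)$ and has density $f_0\le B$, and that $e_t=\epsilon_t'-\delta_t\in[-B,B]$. Let $g\equiv1$ or $g(s)=s^+\wedge2B$. With $N(u)=1+\#\{t\ge1:\zeta_t>u\}$, define*
$$J(\zeta)=\int_{-\infty}^\zeta g(\zeta-u)f_0(u)\,du,\qquad \hat J=\sum_{t=1}^n\frac{g(\zeta_0-e_t)\mathbf 1\{e_t<\zeta_0\wedge\zeta_t\}}{N(e_t)}.$$
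*Then $\mathbb E\big(\hat J-J(\zeta_0+\delta_0)\big)^2\le C(1/n+\mathbb E\delta_0^2)$.*

*Proof.* Since $J$ is Lipschitz, it suffices to compare $\hat J$ with $J(\zeta_0)$. Let all indices now range over $0,\dots,n$. With $0/0=0$, put
$$N_+(u)=\#\{t:\zeta_t>u\},\qquad W_{it}(u)=\frac{g(\zeta_i-u)\mathbf 1\{u<\zeta_i\wedge\zeta_t\}}{N_+(u)},\qquad U_i=\sum_tW_{it}(e_t).$$
As $N=N_+$ below $\zeta_0$, we have $\hat J=U_0-W_{00}(e_0)$. By exchangeability,
$$\mathbb E(\hat J-J(\zeta_0))^2=\frac1{n+1}\,\mathbb E\sum_i\big(U_i-W_{ii}(e_i)-J(\zeta_i)\big)^2.\tag{6}$$
Condition on all $(\zeta_t,\delta_t)$. Rank the $\zeta_i$ in decreasing order, breaking ties arbitrarily, with ranks $R_i\in\{1,\dots,n+1\}$. If $u<\zeta_i\wedge\zeta_t$, then $N_+(u)\ge R_i\vee R_t$.

*Diagonal terms.* We have $\sum_iW_{ii}(e_i)^2\le C\sum_iR_i^{-2}\le C$.

*Variance.* The $e_t$ are conditionally independent. Exactly $N_+(u)^2$ pairs $(i,t)$ satisfy $u<\zeta_i\wedge\zeta_t$. Thus
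$$\sum_i\operatorname{Var}U_i\le B\int_{-B}^B\sum_{i,t}W_{it}(u)^2\,du\le C.$$

*Bias.* Since $\sum_tW_{it}(u)=g(\zeta_i-u)\mathbf 1\{u<\zeta_i\}$,
$$\mathbb EU_i-J(\zeta_i)=\sum_t\int\big(W_{it}(u-\delta_t)-W_{it}(u)\big)f_0(u)\,du.$$
The function $W_{it}$ is a bounded monotone function times one that increases to at most $1/(R_i\vee R_t)$ and then drops to zero. Its total variation is therefore at most $C/(R_i+R_t)$. A shift by $\delta$ changes a function in $L^1$ by at most $|\delta|$ times its total variation. Hence
$$|\mathbb EU_i-J(\zeta_i)|\le C\sum_t\frac{|\delta_t|}{R_i+R_t}.$$
By Hilbert's inequality, the matrix $(1/(i+j))_{i,j\ge1}$ has operator norm at most $\pi$. So the squared biases sum to at most $C\sum_t\delta_t^2$.

Substituting the three bounds into (6) proves the lemma. ∎

Define $\psi_k(m)=\omega_k^2/(m+\omega_k)$.

**Lemma 5.** *Given the history before epoch $k$, and for a fresh context $x$,*
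$$\mathbb E\|\hat g_k(x)-\nabla Q(x,a_k(x))\|^2\le C\psi_k(m_k),$$
$$\mathbb E\xi_k\le2\psi_k(m_k)+\omega_k\big(1\wedge Ke^{-1/(8B\omega_k)}\big).$$

*Proof.* Given Steps 1 and 2, apply Lemma 4 to the rounds of Step 3, with index $0$ for the fresh context. Take $\epsilon_t'=\epsilon_t-z_0$ and $\delta_t=(\hat\theta-\theta^\circ)^\top\phi_t$. The estimator uses a residual only when it is uncensored, so the two choices of $g$ give exactly $\hat F$ and $\hat M$. Their targets $J(\zeta_0+\delta_0)$ are $F(z)$ and $M(z)$ at the action $a_k(x)$.

We have $\mathbb E\delta_0^2=\|\hat\theta-\theta^\circ\|^2_{\Sigma_k}\le2\|\hat\theta-\theta^\circ\|_\Gamma^2$. The slope error is at most $B\|\hat\theta-\theta^\circ\|$, and $\Gamma\succeq c(m_k+\xi_k)I$. By (1), Lemma 3 and $m_k+\xi_k\le2$, the mean squared gradient error is at most
$$C\,\mathbb E\frac{\omega_k^2}{m_k+\xi_k}.$$

If $m_k\ge\omega_k$, this expectation is at most $2\psi_k(m_k)$. Also $\xi_k\le2\psi_k(m_k)$ unless $\hat m_k<m_k/2$. By matrix Chernoff, that event has probability at most $Ke^{-1/(8B\omega_k)}$, and on it $\xi_k\le\omega_k$.

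If $m_k<\omega_k$, the expectation is at most $\mathbb E[\omega_k^2/\xi_k]=\mathbb E\hat m_k+\omega_k$. Concavity of $\mathrm{eig}_{\min}$ gives $\mathbb E\hat m_k\le m_k$, so this is at most $2\omega_k\le4\psi_k(m_k)$. Also $\xi_k\le\omega_k\le2\psi_k(m_k)$. ∎

**Proof of Theorem 4.2.** Let
$$V_k=\mathbb E_x\big[\|a_k(x)-a^*(x)\|^2\,\mathbf 1\{x\text{ good}\}\big].$$

*Contraction.* For good $x$,
$$\|a_{k+1}-a^*\|\le(1-\kappa)\|a_k-a^*\|+\gamma\|\hat g_k-\nabla Q(x,a_k)\|.$$
Convexity of the square and Lemma 5 give
$$\mathbb EV_{k+1}\le(1-\kappa)\mathbb EV_k+C_2\,\mathbb E\psi_k(m_k).\tag{7}$$

*Cancellation of curvature.* Since $\|\partial_p\phi\|\le B$, we have $\mu\le2m_k+C(V_k+\nu)$. Put $\eta=\kappa/(2C_2)$. If $V_k\ge\omega_k/\eta$, then $\psi_k(m_k)\le\omega_k\le\eta V_k$. Otherwise $\mu+\omega_k\le C(m_k+\omega_k)$. In both cases,
$$\psi_k(m_k)\le C\psi_k(\mu)+\eta V_k.\tag{8}$$
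Combining (7) and (8) with $n_{k+1}\le(1+\kappa/4)n_k$ yields
$$n_{k+1}\mathbb EV_{k+1}\le(1-\kappa/4)\,n_k\mathbb EV_k+Cn_k\psi_k(\mu).$$
Hence $\sum_kn_k\mathbb EV_k\le CS$, where $S=T_0+\sum_kn_k\psi_k(\mu)$. With $n_0=0$ we have $n_k\le C(n_k-n_{k-1})$, so
$$\sum_kn_k\psi_k(\mu)\le C\int_0^T\frac{K\,dt}{\mu t+\sqrt{Kt}}=\frac{2CK}\mu\log\Big(1+\mu\sqrt{T/K}\Big).$$
It remains to show that the regret is at most $CS$.

*Experiments.* The numbers $s_k=1/\omega_k$ grow geometrically, and $n_k\omega_k=Ks_k$. Splitting the sum at $s_k=16B\log(2K)$ gives
$$K\sum_ks_k\big(1\wedge Ke^{-s_k/(8B)}\big)\le CK\log(2K)\le CT_0.$$
By Lemma 5 and (8), the expected number of experiments is at most $CS$.

Call a round *standard* if it is not an experiment and its context is good. The expected number of nonstandard rounds is at most $CS$. By (5), the targets in standard rounds have total expected regret at most $C\sum_kn_k\mathbb EV_k\le CS$.

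*Carryover.* Call round $t$ *overstocked* if $I_t>\hat y_t$. Suppose rounds $t-1$ and $t$ are standard and round $t-1$ is not overstocked. By (4) and (5),
$$I_t\le\rho\big(z^*(p^*(x_{t-1}))-\underline\epsilon\big)+\iota\le y^*(x_t)-1/B+\iota\le\hat y_t.$$
So every maximal run of overstocked rounds begins at, or just after, a nonstandard round.

Nothing is ordered during a run. In each round, independently of the past, $D_t\ge\epsilon_t-\underline\epsilon\ge1/(2B)$ with probability at least $1/2$. Inventory is at most $B$, so the run ends after at most $\lceil2B^2\rceil$ such rounds. Its expected length, given its start, is at most $C$. Overstocked rounds therefore cost at most $CS$ in total. ∎

### 4.2 The Information Supplied by Lost Sales

**Theorem 4.3.** *(a) Every instance in $\mathcal L_K$ has $\mu\ge c$.*

*For (b)–(d), consider a regular instance in which the support $\mathcal X$ of the contexts is convex with nonempty interior, and $p^*$ is not constant.*

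*(b) Let $\phi=(1,x,p)$. Then $\mu=0$ if and only if*
$$\bar F(z)=(k_0+k_1z)^{-1/2}\quad\text{on }\{z^*(p^*(x)):x\in\mathcal X\}\tag{9}$$
*for some constants $k_0,k_1$. The same holds for $\phi=(1,x,p,px)$ and $\lambda=\alpha(x)-\beta(x)p$, provided the functions $1,\alpha,\beta$ are linearly independent.*

*(c) If the basis functions are polynomials and the noise is a truncated Gaussian, then $\mu>0$.*

*(d) If the basis functions are real analytic, there are smooth functions $g_1,\dots,g_K$ with the following property. For almost every small $u\in\mathbb R^K$, the noise with quantile function $F^{-1}+\sum_iu_ig_i$ gives a regular instance, for a larger $B$, with $\mu>0$.*

*Proof.* (a) Let $A(p)=2\beta p+\Lambda(p)$. Then $\alpha(x)=A(p^*(x))$ and $A'=-G''$. By (2) and IFR, for $p<p'$,
$$A'(p')-A'(p)\ge\frac h{\tau(z^*(p'))}\big(H_p^{-2}-H_{p'}^{-2}\big)\ge c(p'-p).$$
By Proposition 1, $A'>0$ at every optimal price. So $0<A'\le2B$ on the interval they span. The inverse of $A$ on this interval therefore has a derivative that decreases at rate at least some constant $c_2>0$.

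Fix an affine function $l(x)$ and condition on all features except $x^{(j)}$. Then $p^*(x)-l(x)=g(\alpha(x))$, where $g'$ decreases at rate at least $c_2$, and $\alpha(x)$ has density at most $B$.

For $t>0$, the set $\{|g'|\le\sqrt{c_2t}\}$ has length at most $2\sqrt{t/c_2}$. On each side of it, $\{|g|\le t\}$ has length at most $2\sqrt{t/c_2}$. Thus
$$\mathbb P(|p^*-l|\le t)\le6B\sqrt{t/c_2}.$$
It follows that $\|p^*-l\|_{L^2}\ge c$, uniformly in $l$ and $K$.

Now take a unit vector $v=(v',v_K)$. The $L^2$ norm of $v^\top\phi(x,p^*(x))$ is at least $c|v_K|$. By $\Sigma_0\succeq I/B$ it is also at least $\|v'\|/\sqrt B-p_{\max}|v_K|$. The larger of these bounds is at least a constant.

In the remaining parts, $p^*$ is continuous because the maximizer is unique, and $G''(x,p^*(x))<0$ by (3). Hence $\mu=0$ exactly when $v^\top\phi(x,p^*(x))$ vanishes on all of $\mathcal X$ for some $v\ne0$.

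(b) We have $(\bar F^{-2})'=2f/\bar F^3$. So by (2), condition (9) says that $\Lambda$ is affine on the interval $p^*(\mathcal X)$. In that case the first-order condition $\alpha-2\beta p^*-\Lambda(p^*)=0$ is a linear relation among the features, and $\mu=0$.

Conversely, let $\mu=0$. For the first basis this means that $p^*$ is affine. Then $A(p^*(x))=\alpha(x)$ forces $A$, and hence $\Lambda$, to be affine on $p^*(\mathcal X)$.

For the second basis, $l_0(x)=p^*(x)l_1(x)$ for affine functions $l_0,l_1$, not both zero. Let $p$ be optimal at an interior context. By the implicit function theorem, $p$ is optimal on an open piece of the hyperplane $\alpha-2p\beta-\Lambda(p)=0$. Hence, as functions of $x$,
$$l_0-pl_1=k(p)\big(\alpha-2p\beta-\Lambda(p)\big)$$
for some scalar $k(p)$. Comparing coefficients of $\alpha,\beta,1$ shows that $k(p)$, $pk(p)$ and $k(p)\Lambda(p)$ are affine. So $k$ is a nonzero constant and $\Lambda$ is affine.

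(c) Suppose $v^\top\phi(x,p^*(x))\equiv0$ with $v\ne0$. The polynomial $v^\top\phi$ is nonzero because $\Sigma_0\succ0$. Choose a segment $x(s)$ on which $P(s)=p^*(x(s))$ is nonconstant and $v^\top\phi(x(s),p)$ is a nonzero polynomial in $(s,p)$. This is possible because the first condition is open in the endpoints and the second is dense. By the implicit function theorem, $P$ and $Z=z^*(P)$ are analytic, and $Z'\not\equiv0$.

Let $\mathbb A$ be the field of meromorphic functions on this interval that are algebraic over $\mathbb R(s)$. It is closed under differentiation and contains $P$. It therefore contains
$$\bar F(Z)=h/H_P\quad\text{and}\quad L(Z)=\partial_p(p\lambda)(x(s),P).$$
Differentiating $L(Z)$ shows $Z'\in\mathbb A$. Differentiating $\bar F(Z)$ then shows $f(Z)\in\mathbb A$. Since $f'/f$ is affine and nonconstant, differentiating $f(Z)$ shows $Z\in\mathbb A$.

The field $\mathbb A$ has transcendence degree one. So $Z$ and $f(Z)$ satisfy a nonzero polynomial relation. The Gaussian function then satisfies this relation on an interval, and by analyticity on all of $\mathbb R$. That is impossible, because it is positive and decays faster than any power.

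(d) The determinant $\det[\phi(x_i,p_i)]_{i\le K}$ is analytic in all its arguments, and is not identically zero since $\Sigma_0\succ0$. Tuples of contexts with distinct optimal prices form a nonempty open set. Choose such a tuple $x_1,\dots,x_K$ for which the determinant is a nonzero function of $(p_1,\dots,p_K)$.

Take smooth functions $\chi_i$ with disjoint compact supports in the interior of $\mathcal P$, and with $\chi_i'=1$ near $p^*(x_i)$. Define $g_i$, zero outside $q(\mathcal P)$, by $H_p\int_0^{q(p)}g_i=\chi_i(p)$. Since
$$G(x,p)=p\lambda(x,p)+H_p\int_0^{q(p)}F^{-1},$$
the perturbation adds $\sum_iu_i\chi_i(p)$ to $G$. It preserves the mean and support of the noise.

For small $u$, the changes in $F^{-1}$ and $G$ are small together with two derivatives. Since $G''$ is Lipschitz in $p$ and at most $-2/B$ at $p^*$, regularity persists with a larger $B$.

The new optimal price at $x_i$ solves $G'(x_i,p)+u_i=0$. So the map from $u$ to these $K$ prices is a local diffeomorphism. The zero set of the determinant has measure zero. Hence for almost every small $u$ the optimal features span $\mathbb R^K$, and $\mu>0$. ∎

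### 4.3 Lower Bounds

In both arguments we reveal $F$, $\rho$, the context law and all past uncensored demands. Suppose $f$ is absolutely continuous, with $J_F=\int f'^2/f<\infty$. Then the Fisher information before round $t$, for a displacement of $\theta$ in direction $v$, is
$$J_F\sum_{s<t}\mathbb E(v^\top\phi_s)^2.\tag{10}$$
Indeed, the policy's factors in the likelihood do not depend on $\theta$, and the scores of successive demands are martingale differences. By (3), round $t$ has regret at least $c(p_t-p^*(x_t))^2$, whatever the stock level.

**Proof of the lower bound in Theorem 4.1.** Fix $\bar p$ with $p_{\min}\vee(p_{\max}/2)<\bar p<p_{\max}$, and a small $\sigma>0$. Let $x$ be uniform on $[-1,1]^d$. Give the noise the log-concave density $\sigma^{-1}\cos^2(\pi z/2\sigma)$ on $[-\sigma,\sigma]$, and set
$$\lambda_u(x,p)=2\bar p+\sigma x^{(1)}+u^\top x-p,\qquad\|u\|_\infty\le\sigma/(2d).\tag{11}$$
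For small $\sigma$, demand is positive. By (2) and $0\le\Lambda\le2\sigma$, optimal prices are within $2\sigma$ of $\bar p$. The coefficient of $x^{(1)}$ is at least $\sigma/2$. So all these instances lie in $\mathcal L_K$ for a value of $B$ independent of $d$.

Give the $u_j$ independent cosine priors. Let $p_t(x)$ be the price that the policy would post at context $x$, given its history and random seed. With $A(p)=2p+\Lambda(p)$, define the estimator
$$\hat u=3\,\mathbb E_x\Big[x\big(A(p_t(x))-2\bar p-\sigma x^{(1)}\big)\Big].$$
Replacing $p_t$ by the optimal price $p_u^*$ in this formula gives $u$. Since $A$ is Lipschitz, Bessel's inequality yields
$$\|\hat u-u\|^2\le C\,\mathbb E_x(p_t(x)-p_u^*(x))^2.$$
By (10) and van Trees, applied conditionally on the other coordinates, $\mathbb E(\hat u_j-u_j)^2\ge c/(t+d^2)$. For $T\ge K^3$ the Bayes regret is therefore at least
$$cd\sum_{t\le T}\frac1{t+d^2}\ge cK\log T.\qquad∎$$

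The last theorem shows that $\mu$ determines the difficulty near each individual instance. Put
$$\Psi(\mu)=\int_0^{\sqrt T}\frac{ds}{1+\mu s}=\frac{\log(1+\mu\sqrt T)}\mu .$$

**Theorem 4.4.** *Let $\phi$ be affine in $p$, and let $f$ be absolutely continuous with $J_F\le B$. Suppose the instance stays regular for all $\|\theta-\theta^*\|\le1/B$. There are constants $c_0,c,C>0$, which may also depend on $K$, such that with $w^2=c_0(\mu+T^{-1/2})$,*
$$c\,\Psi(\mu)\le\inf_{\text{policies}}\ \sup_{\|\theta-\theta^*\|\le w}\mathcal R(T)\le C\,\Psi(\mu).$$
*In particular, the local minimax regret has order $\log T$ if $\mu>0$, and order $\sqrt T$ if $\mu=0$.*

*Proof.* Along a line $\theta^*+uv$ with $\|v\|=1$, the implicit function theorem gives
$$\partial_up_u^*(x)=\frac{v^\top(\phi+p\,\partial_p\phi)}{|G_u''|}\bigg|_{p=p_u^*(x)},\qquad c\le|G_u''|\le C.\tag{12}$$
So optimal prices are Lipschitz in $\theta$.

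*Upper bound.* Let $\mu'$ be the eigenvalue of any instance in the ball. Then $\mu\le2\mu'+Cw^2$, so $\mu\le4\mu'+T^{-1/2}$ for small $c_0$. The integral formula gives $\Psi(\mu')\le C\Psi(\mu)$. Also $\Psi(\mu)\ge\frac12\log T$. Now apply Theorem 4.2.

*Lower bound.* Write $\chi(x)=v^\top(\phi+p\,\partial_p\phi)(x,p^*(x))$. We first choose a unit vector $v$ with
$$\mathbb E\big(v^\top\phi(x,p^*(x))\big)^2\le C\mu,\qquad\mathbb E\chi^2\ge c.$$
For an eigenvector $v$ belonging to $\mu$, affinity in price gives
$$1/B\le v^\top\Sigma_0v\le2\mu+2p_{\max}^2\,\mathbb E(v^\top\partial_p\phi)^2.$$
Since $\|\chi\|_{L^2}\ge p_{\min}\|v^\top\partial_p\phi\|_{L^2}-\sqrt\mu$, this vector works when $\mu$ is below a small constant. Otherwise the first coordinate vector works, with $\chi\equiv1$.

Give $u$ the cosine prior on $[-w,w]$, and let $R$ be the Bayes regret of a policy. By (12),
$$|\mathbb E_u\partial_up_u^*(x)|\ge c|\chi(x)|-Cw.$$
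Fix $c_0$ small enough that the left side has $L^2$ norm at least a constant.

Decompose $p_s-p^*(x_s)$ through $p_u^*(x_s)$. Then (3) bounds the prior mean of (10) by $C(tw^2+R)$. Apply van Trees for each value of $x_t$, average over $x_t$, and sum over $t$:
$$R\ge c\sum_{t=1}^T\frac1{tw^2+R+w^{-2}}.$$
With $X=Rw^2$ and $w\le1$, this gives $X\ge c\log\big(1+Tw^4/(X+2)\big)$. Hence
$$Tw^4\le(X+2)(e^{X/c}-1)\le e^{CX}-1.$$
So $R\ge cw^{-2}\log(1+Tw^4)$. Since $w^2\sqrt T=c_0(1+\mu\sqrt T)$, this is at least $c\Psi(\mu)$. ∎

## 5 Examples

**Uniform noise.** For linear demand and noise uniform on $[-\sigma,\sigma]$, the optimal price solves
$$\alpha(x)=2\beta p+\frac{\sigma h^2}{(p+b+h)^2}.$$
With a continuous feature, Theorem 4.1 gives logarithmic regret for each fixed $\sigma>0$. The same equation shows $\mu\le\sigma^2/(4\beta^2)$. Thus the constant in Theorem 4.1 can be large: the bound $\Psi(\mu)$ improves on $\sqrt T$ only beyond a horizon of order $\mu^{-2}$.

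**An exceptional instance.** Take a smooth, compactly supported, mean-zero density with finite Fisher information that satisfies (9) on a neighborhood of $z^*(\mathcal P)$. Scale it by a small $\sigma$, and use the demand (11) with $u=0$. Then $G''=-2+\mathcal O(\sigma)$, and the smallest demand exceeds the range of the noise. So this instance and its neighbors are regular. By Theorems 4.3(b) and 4.4, the local minimax regret is $\Theta(\sqrt T)$. Strong concavity therefore cannot replace the shape condition on the noise in Theorem 4.1.

**No contexts.** For $\phi=(1,p)$ the optimal price is constant and $\mu=0$. Theorem 4.4 again gives order $\sqrt T$. In the linear model, the logarithmic rate needs both contexts and lost sales.

## 6 Conclusion

With linear contextual demand, a continuous feature and IFR noise, pricing and stocking from censored sales has minimax regret $\Theta(K\log T)$ against the optimal dynamic policy. Lost sales hide part of demand, but they also make optimal prices informative. For general bases this effect is measured by one eigenvalue, and it is present generically once optimal prices vary with the context.

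The analysis uses a known bound $B$, additive noise independent of the context, and a density that is Lipschitz near the critical quantiles. It also relies on feasibility of the myopic policy, which Proposition 1 establishes under IFR. Two questions remain open: the rate when that feasibility fails, and the sharp joint dependence on $K$ and $\mu$.
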